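# LINEAR PROGRAMMING WITH DYNAMICS: A FINITE-DIMENSIONAL PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Antipin–Khoroshilova convergence theorem for a saddle-point method in linear terminal control. For controls in a ball of $L_2$, as in their problem, the iterates never leave a finite-dimensional space, so no weak limits are needed. If the primal-dual system is solvable and the step is below an explicit bound, larger than the original one, the whole sequence converges in norm, controls included.

**Key words:** Linear programming, Terminal control, Saddle point, Extragradient method, Strong convergence.

## Introduction

A linear program describes a system at one moment. If the system must be steered to that moment by a controlled differential equation, the unknown becomes a function of time and the program moves into a Hilbert space. Antipin and Khoroshilova [1] proposed a saddle-point method for such a problem, with controls bounded in the norm of $L_2$. Their theorem assumes a solvable primal-dual system and a small step. It states that the distance to a solution decreases and that a subsequence converges, weakly in controls and strongly in the other variables. A related problem is treated in [2].

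The method belongs to the extragradient family of Korpelevich [3], who proved convergence in finite dimensions. The general Hilbert space theory [4, 5] gives weak convergence. The shortest route to the theorem of [1] that we know from this literature is to eliminate the trajectories and derive Korpelevich's descent inequality. One then extracts a weak limit, shows that it is feasible and solves a variational inequality, and recovers strong convergence of the trajectories separately. Convergence of the controls in norm is usually sought by changing the method, for example by regularization [6].

We show that this infinite-dimensional part of the argument can be dropped. Every step direction for the control is a combination of $m+1$ fixed functions, where $m$ is the number of terminal constraints, and projection onto a ball only rescales. The process is therefore finite-dimensional, and the Bolzano–Weierstrass theorem finishes the proof. The same observation gives norm convergence of the controls for the unchanged method.

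The descent inequality and the finite-dimensional limit argument are due to Korpelevich. We prove both in full, arranging the first as in Nemirovski [7]. Reduction to a finite span is familiar from the moment method in control [8] and the representer theorem [9], and invariant spans are used for bilinear saddle problems in [10]. Our contribution is to apply this idea to the iterates of [1], for which we have not seen it used.

## 1. Problem statement

The problem of [1] is

$$\langle\varphi_1,x(t_1)\rangle\to\min,\qquad A_1x(t_1)\le a_1, \tag{1.1}$$

$$\frac{d}{dt}x(t)=D(t)x(t)+B(t)u(t),\qquad x(t_0)=x_0, \tag{1.2}$$

$$u\in U=\{u\in L_2^r[t_0,t_1]\mid \|u\|\le\rho\}. \tag{1.3}$$

The matrices $D(t)$ and $B(t)$, of sizes $n\times n$ and $n\times r$, are continuous on $[t_0,t_1]$. The $m\times n$ matrix $A_1$, the vectors $a_1,\varphi_1,x_0$ and the radius $\rho$ are given. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert space and operator norms. For $u\in L_2^r[t_0,t_1]$, let $x[u]$ be the absolutely continuous solution of (1.2).

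Put $D_{\max}=\max_t\|D(t)\|$, $B_{\max}=\max_t\|B(t)\|$, and define $K_1\ge0$ by

$$K_1^2=\|A_1\|^2B_{\max}^2\int_{t_0}^{t_1}e^{2D_{\max}(t_1-t)}\,dt. \tag{1.4}$$

Evaluating the integral gives the constant $K_1$ of [1].

## 2. Primal-dual differential system

For a multiplier $p\in R^m$, let $\psi[p]$ be the conjugate trajectory, defined by

$$\frac{d}{dt}\psi(t)+D^T(t)\psi(t)=0,\qquad \psi(t_1)=\varphi_1+A_1^Tp. \tag{2.1}$$

Let $\pi_+$ and $\pi_U$ be the projections onto $R^m_+$ and $U$, and fix $\alpha>0$. The system (5.3)–(5.6) of [1], which the method is designed to solve, reads

$$\begin{gathered}x^*=x[u^*],\qquad \psi^*=\psi[p^*],\\ p^*=\pi_+\big(p^*+\alpha(A_1x^*(t_1)-a_1)\big),\qquad u^*=\pi_U\big(u^*-\alpha B^T\psi^*\big).\end{gathered} \tag{2.2}$$

A solution is determined by the pair $(u^*,p^*)$, which we also call a solution. Its control is optimal in (1.1)–(1.3); see Remark 1.

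## 3. Saddle-point method

Start from $u^0\in U$, $p^0\in R^m_+$. The method (6.5)–(6.12) of [1] alternates two half-steps:

1) prediction, with $x^k=x[u^k]$ and $\psi^k=\psi[p^k]$,

$$\bar p^k=\pi_+\big(p^k+\alpha(A_1x^k(t_1)-a_1)\big),\qquad \bar u^k=\pi_U\big(u^k-\alpha B^T\psi^k\big); \tag{3.1}$$

2) correction, with $\bar x^k=x[\bar u^k]$ and $\bar\psi^k=\psi[\bar p^k]$,

$$p^{k+1}=\pi_+\big(p^k+\alpha(A_1\bar x^k(t_1)-a_1)\big),\qquad u^{k+1}=\pi_U\big(u^k-\alpha B^T\bar\psi^k\big). \tag{3.2}$$

The proof rests on two properties of this process.

**1. The differential equations can be eliminated.** Let $\Phi(t,s)$ be the transition matrix of $dx/dt=D(t)x$. Solutions of this equation satisfy $\big|\frac{d}{dt}|x|^2\big|\le2D_{\max}|x|^2$, so $\|\Phi(t,s)\|\le e^{D_{\max}|t-s|}$. By variation of constants,

$$x[u](t)=\Phi(t,t_0)x_0+\int_{t_0}^t\Phi(t,s)B(s)u(s)\,ds,\qquad \psi[p](t)=\Phi^T(t_1,t)(\varphi_1+A_1^Tp). \tag{3.3}$$

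Set $M(t)=A_1\Phi(t_1,t)B(t)$. Define an operator $G:L_2^r\to R^m$ and its adjoint by

$$Gu=\int_{t_0}^{t_1}M(t)u(t)\,dt,\qquad (G^Tp)(t)=M^T(t)p.$$

Then $\|G\|^2=\|G^T\|^2\le\int_{t_0}^{t_1}\|M(t)\|^2dt\le K_1^2$.

Put $c=B^T\psi[0]$ and $b=a_1-A_1x[0](t_1)$. For $z=(u,p)$ in the Hilbert space $L_2^r\times R^m$, formulas (3.3) give

$$Fz:=\big(B^T\psi[p],\ a_1-A_1x[u](t_1)\big)=\big(c+G^Tp,\ b-Gu\big).$$

The linear part of $F$ is skew-symmetric and has norm $\|G\|$. Hence, for all $z,v$,

$$\langle Fz-Fv,z-v\rangle=0,\qquad \|Fz-Fv\|\le K_1\|z-v\|. \tag{3.4}$$

Let $\pi=(\pi_U,\pi_+)$ be the projection onto $Z=U\times R^m_+$. System (2.2) becomes $z^*=\pi(z^*-\alpha Fz^*)$, and the method becomes

$$\bar z^k=\pi(z^k-\alpha Fz^k),\qquad z^{k+1}=\pi(z^k-\alpha F\bar z^k). \tag{3.5}$$

**2. The process is finite-dimensional.** Let $E\subset L_2^r$ be the span of $u^0$, $c$ and the $m$ columns of $M^T(\cdot)$. If $u\in E$, then $u-\alpha(c+G^Tp)\in E$ for every $p$. Since $U$ is a ball centered at zero, $\pi_U$ multiplies its argument by a number and so maps $E$ into $E$. By induction,

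$$z^k\in E\times R^m\quad\text{for all }k,\qquad \dim E\le m+2. \tag{3.6}$$

## 4. Proof of convergence

**Theorem 1.** *Let $U$ be the ball (1.3), let system (2.2) have a solution, and let $\alpha>0$ satisfy $\alpha K_1<1$. Then the whole sequence $(p^k,\psi^k;x^k(t_1),x^k,u^k)$ generated by (3.1), (3.2) converges to a solution of (2.2). The controls converge in the norm of $L_2^r$, the trajectories and conjugate trajectories uniformly on $[t_0,t_1]$, and the terminal variables in the Euclidean norm.*

*Moreover, for every solution $(u^*,p^*)$ the sequence*

$$\|u^k-u^*\|^2+|p^k-p^*|^2$$

*is nonincreasing, and it decreases strictly at each step at which $(u^k,p^k)$ is not a solution.*

Theorem 1 of [1] assumes $0<\alpha<1/(\sqrt2\max(K_1,K_2))$, with a second constant $K_2$. This implies $\alpha K_1<1$, so that theorem is contained in the one above.

P r o o f. Recall that $\pi$ is continuous, and that a point $h\in Z$ equals $\pi(z-g)$ if and only if

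$$\langle z-g-h,\ v-h\rangle\le0\quad\text{for all }v\in Z. \tag{4.1}$$

Expanding the squares shows that (4.1) is the same as

$$\|h-v\|^2\le\|z-v\|^2-\|z-h\|^2+2\langle g,v-h\rangle\quad\text{for all }v\in Z. \tag{4.2}$$

By (4.1), a point $z^*\in Z$ is a solution if and only if

$$\langle Fz^*,v-z^*\rangle\ge0\quad\text{for all }v\in Z. \tag{4.3}$$

**1. Descent.** Let $z^*$ be any solution, and write $z=z^k$, $y=\bar z^k$, $w=z^{k+1}$. Apply (4.2) to the two projections in (3.5):

$$\begin{aligned}\|w-z^*\|^2&\le\|z-z^*\|^2-\|z-w\|^2+2\alpha\langle Fy,z^*-w\rangle,\\ \|y-w\|^2&\le\|z-w\|^2-\|z-y\|^2+2\alpha\langle Fz,w-y\rangle.\end{aligned}$$

Their sum is

$$\|w-z^*\|^2\le\|z-z^*\|^2-\|z-y\|^2+2\alpha\langle Fy,z^*-y\rangle+\big[2\alpha\langle Fz-Fy,w-y\rangle-\|w-y\|^2\big].$$

By (3.4) and (4.3), $\langle Fy,z^*-y\rangle=\langle Fz^*,z^*-y\rangle\le0$. The bracket is at most $\alpha^2\|Fz-Fy\|^2\le\alpha^2K_1^2\|z-y\|^2$. Therefore

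$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-(1-\alpha^2K_1^2)\|z^k-\bar z^k\|^2. \tag{4.4}$$

Since $\bar z^k=z^k$ exactly when $z^k$ is a solution, this proves the monotonicity statement.

**2. Limit.** By (4.4), the numbers $\|z^k-z^*\|$ converge, so $z^k$ is bounded and $z^k-\bar z^k\to0$. By (3.6) and the Bolzano–Weierstrass theorem, a subsequence of $z^k$ converges in norm to a point $z'=(u',p')$. Along this subsequence, the first equation of (3.5) gives $z'=\pi(z'-\alpha Fz')$. Thus $z'$ is a solution.

By (4.4) with $z^*=z'$, the sequence $\|z^k-z'\|$ is nonincreasing. It has a subsequence tending to zero, so $z^k\to z'$. Finally, (3.3) and the Cauchy–Schwarz inequality give $x^k\to x[u']$ and $\psi^k\to\psi[p']$ uniformly on $[t_0,t_1]$. ∎

**Remark 1.** Every solution of (2.2) solves the control problem. In terms of $u\in U$, the constraint in (1.1) is $Gu\le b$, and the objective is $\langle c,u\rangle$ plus a constant. Taking $v=(u^*,p^*+q)$ with arbitrary $q\ge0$ in (4.3) gives $Gu^*\le b$. Taking $v=(u,0)$ with feasible $u$ gives $\langle c,u-u^*\rangle\ge\langle p^*,b-Gu\rangle\ge0$.

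**Remark 2.** The text after (1.3) in [1] could also be read as a pointwise bound on the controls. The conclusion stated in [1] holds under that reading too. In fact it holds for every closed convex $U\subset L_2^r$, provided (2.2) is solvable and $\alpha K_1<1$.

Indeed, the ball was used only for (3.6). So (4.4) remains true, $z^k$ is bounded, and $z^k-\bar z^k\to0$. Pass to a subsequence along which $z^k$, and hence $\bar z^k$, converges weakly to $z'=(u',p')$. The closed convex set $Z$ contains $z'$. The vectors $p^k$ and $Gu^k$ converge in $R^m$, so $Fz^k\to Fz'$ in norm. By (4.1),

$$\langle z^k-\bar z^k-\alpha Fz^k,\ v-\bar z^k\rangle\le0\quad\text{for all }v\in Z.$$

The first factor converges in norm and the second weakly, so $z'$ satisfies (4.3). Along the subsequence, (3.3) shows that $\psi^k\to\psi[p']$ uniformly. It also shows that $x^k\to x[u']$ boundedly at every point, including $t_1$, and hence in $L_2^n$. Norm convergence of the controls is not claimed for such $U$.

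## 5. Conclusion

With controls in a ball of $L_2$ and $m$ terminal constraints, the saddle-point method of [1] runs in a space of dimension at most $2m+2$. Its analysis needs only variation of constants, the projection inequality and the Bolzano–Weierstrass theorem. When the primal-dual system is solvable and $\alpha K_1<1$, these give monotone approach to a solution and norm convergence of the whole sequence in every variable.
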